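\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\K}{\mathcal{K}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\inte}{int}

\begin{document}
\title{On Determining the Distribution of a Random Geometric Graph from Finitely Many Nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The distribution of a random geometric graph (RGG) is tractable only for few nodes, so it is natural to ask how much a small graph says about a large one. We consider the hard RGG with uniformly distributed nodes in a convex semialgebraic body in $\R^d$, $d\ge2$ (e.g., a disk, ball or polytope), with a connection range below the inradius. We prove that there is a finite $m$ such that every infinite exchangeable random graph that has the RGG distribution on $m$ nodes has it on any number of nodes. Nothing geometric is assumed about the competing graph; in the language of graph limits, the RGG is finitely forcible. The proof gives no explicit value of $m$. As a consequence, the $m$-node distribution yields upper bounds that converge to the exact entropy of every larger graph, and any large graph with nearly the same $m$-node statistics is geometric up to a small fraction of its node pairs. Finally, we show that no finite $m$ suffices for a generic smooth convex domain.
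\end{abstract}

\section{Introduction}

The links of a wireless network depend on one another because its nodes share a physical space. Random geometric graphs (RGGs) are the standard model of this dependence~\cite{Penrose}, which also makes their distribution hard to describe. Badiu and Coon~\cite{BC} approached the distribution through small graphs. They found the joint density of the distances between three nodes in a disk, and they used Shearer's inequality to bound the entropy of the $n$-node graph by that of the $m$-node graph. Other three-node calculations appear in~\cite{BD}. For hard connection functions the bound is of order $n^2$ for each fixed $m$, whereas the entropy is $O(n\log n)$~\cite{MM,VCB}. This leaves open whether the loss comes from the inequality, or whether small graphs simply lack the information.

The same question can be put in terms of geometry. Node locations and the underlying space can be recovered approximately from a large graph that is known to be geometric~\cite{Dani,DGM}, and geometric parameters can be read from the first-order theory of certain infinite random graphs~\cite{BKZ}. Krioukov~\cite{Krioukov} argued that, in a maximum-entropy ensemble, clustering constraints lead to geometry. Exact determination by finitely many subgraph probabilities is called \emph{finite forcibility}. It holds for Erd\H{o}s--R\'enyi graphs~\cite{CGW}, for block models~\cite{LSos}, and for models on an interval defined by one monotone polynomial inequality, but it fails for generic graph limits~\cite{LS}. Specially constructed examples can contain any given graph limit as a part~\cite{CKM} or be real-analytic~\cite{Zhang}. None of these results covers the hard RGG in a disk or in any other Euclidean body of dimension at least two.

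In this paper, we prove finite forcibility of the hard RGG in every dimension $d\ge2$, for every convex semialgebraic body and every connection range below its inradius. Thus, one finite probability table and the symmetry between nodes determine the whole model, including the dimension, the shape of the domain and the uniformity of the locations. We deduce a series of entropy bounds that refines the bound of~\cite{BC} and converges to the true value. We also show that the conclusion fails for generic smooth convex domains.

\section{Random Geometric Graph}
\subsection{Model}
Let $d\ge2$ and let $\K\subset\R^d$ be a convex body, i.e., a compact convex set with nonempty interior. Let $\lambda$ be the uniform probability measure on $\K$. Nodes $1,2,\ldots$ have independent locations with law $\lambda$, and two nodes are joined when their distance is less than $r_0$. We write $G_n$ for the graph on the first $n$ nodes and $H(G_n)$ for its Shannon entropy.

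We assume throughout that $r_0>0$ is smaller than the inradius of $\K$. Denote the closed unit ball about $x$ by $B_x$ and the open ball of radius $\rho$ by $B(x,\rho)$. After scaling and translating,
\begin{equation}\label{eq:norm}
r_0=1,\qquad B_0\subset\inte\K .
\end{equation}
We put $W(x,y)=\mathbf 1[\|x-y\|<1]$. The body is \emph{semialgebraic} if it is a finite Boolean combination of sets given by polynomial inequalities. In that case some nonzero polynomial $b$ vanishes on $\partial\K$, and this is the only way the assumption is used.

\subsection{Exchangeable Distributions}
A random graph $G'$ on $\{1,2,\ldots\}$ is \emph{exchangeable} if its distribution is invariant under finite permutations of the nodes. We say that the RGG is \emph{determined by $m$ nodes} if, for every exchangeable $G'$,
\[
G'_m\overset{d}{=}G_m\quad\Longrightarrow\quad G'_n\overset{d}{=}G_n\ \text{ for all }n.
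\]
A \emph{graphon} is a symmetric measurable function $U:\Omega^2\to[0,1]$ on a standard probability space $(\Omega,P)$. It generates a graph by drawing independent $x_i\sim P$ and then joining each pair $i,j$ independently with probability $U(x_i,x_j)$. The RGG is generated by $W$ on $(\K,\lambda)$, which we call the \emph{true model}. By the Aldous--Hoover theorem, every exchangeable graph is a mixture of graphon models~\cite{DJ}.

\section{Determining the Distribution from $m$ Nodes}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $\K\subset\R^d$, $d\ge2$, be a convex semialgebraic body, and let $r_0>0$ be smaller than its inradius. There is an $m=m(\K,r_0)$ such that the hard RGG is determined by $m$ nodes. Moreover, every graphon $U$ with the same $m$-node distribution satisfies
\begin{equation}\label{eq:goal}
U(x,y)=W(\Phi x,\Phi y)\ \text{ a.e.},\qquad \Phi_*P=\lambda,
\end{equation}
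for some measurable $\Phi:\Omega\to\R^d$.
\end{theorem}

The difficulty is that a competing graphon comes with no locations, and the obvious substitutes, such as the proportion of common neighbours, are transcendental functions of distance in the plane. Our starting point is the following identity, for unit disks centred at the vertices of an acute triangle of area $\Delta$ and circumradius below one:
\begin{equation}\label{eq:three}
|B_w\cap B_y\cap B_z|-\tfrac12\bigl(|B_w\cap B_y|+|B_w\cap B_z|+|B_y\cap B_z|\bigr)+\tfrac{\pi}{2}=\Delta .
\end{equation}
It underlies the acute case of the three-node density in~\cite{BC} and is an instance of Edelsbrunner's inclusion--exclusion formulas~\cite{Edel}. Its left side counts common neighbours, while its right side is locally affine in $w$. Subgraph probabilities can therefore serve as exact Cartesian coordinates. We first construct such coordinates on any competitor, in any dimension, and then show that finitely many identities make them correct.

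Some terminology is needed. A \emph{marking} of a $\{0,1\}$-valued graphon $U$ is a pair of measurable maps $\Phi:\Omega\to\R^d$ (coordinates) and $\xi:\Omega\to\K$ (rough locations). It is \emph{$\eps$-accurate} if, almost everywhere, $\|\Phi-\xi\|\le\eps$ and
\[
U(x,y)=W(\Phi x,\Phi y)\quad\text{whenever}\quad\bigl|\|\Phi x-\Phi y\|-1\bigr|>\eps .
\]
A \emph{test} is a finite linear combination of integrals
\[
\int\prod_{ij\in\mathcal E}U(x_i,x_j)\,q(\Phi x_1,\ldots,\Phi x_n)\,\chi(\xi x_1,\ldots,\xi x_n)\,dP^n ,
\]
where $\mathcal E$ is a set of pairs, $q$ is a polynomial and $\chi$ is a bounded Borel function. A test is \emph{valid} if it vanishes in the true model with $\Phi=\mathrm{id}$, for every $\xi$ that is uniformly close enough to the identity. This calculus adapts the rooted densities of~\cite{LS} and the decorated constraints of~\cite{GKV}.

\begin{proposition}\label{prop:coord}
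Given $\eps>0$ and finitely many valid tests, there is an $m$ such that every graphon with the same $m$-node distribution as $W$ is $\{0,1\}$-valued a.e.\ and has an $\eps$-accurate marking on which these tests vanish.
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:transfer}, which uses Appendices~\ref{app:rigid} and~\ref{app:vol}.
\end{IEEEproof}

\begin{proposition}\label{prop:exact}
If $\K$ is semialgebraic, there are $\eps>0$ and finitely many valid tests such that every $\eps$-accurate marking on which they vanish satisfies~\eqref{eq:goal}.
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:exact}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
The two propositions give an $m'$ such that every graphon with the right $m'$-node distribution satisfies~\eqref{eq:goal}, and so generates the RGG. Put $m=2m'$. Let $G'$ be exchangeable with $G'_m\overset d=G_m$, and let $U$ be its random graphon. For each $m'$-node graph $g$, let $\pi_g(U)$ be its probability under $U$. Using one block of $m'$ nodes, and then two disjoint blocks, gives $\mathbb E\pi_g(U)=\pi_g(W)$ and $\mathbb E\pi_g(U)^2=\pi_g(W)^2$. Hence $\pi_g(U)=\pi_g(W)$ for all $g$, almost surely, and $G'$ is the RGG.
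\end{IEEEproof}

The theorem also gives a geometric analogue of the quasirandomness theorem of~\cite{CGW}.

\begin{corollary}
Let $\K,r_0,m$ be as in Theorem~\ref{thm:main}. Let $g_N$ be graphs on $N\to\infty$ nodes such that the subgraph induced by $m$ random nodes converges in distribution to $G_m$. Then the nodes of $g_N$ can be placed in $\K$, with empirical distribution tending to $\lambda$, so that $g_N$ differs from the resulting geometric graph in $o(N^2)$ pairs.
\end{corollary}
\begin{IEEEproof}
By the theorem, every subsequential graph limit of $g_N$ has the subgraph probabilities of $W$. Hence $g_N\to W$ in cut distance~\cite[Ch.~11]{Lovasz}. That is, a uniform node can be coupled with a point of law $\lambda$ so that the adjacency function minus $W$ tends to zero in cut norm. The sets $\{W=0\}$ and $\{W=1\}$ can be approximated by finite unions of rectangles, so the difference also tends to zero in $L^1$. Now place the nodes independently, each according to its conditional law in the coupling. The expected fraction of wrong pairs tends to zero, and the empirical distribution tends to $\lambda$ in probability.
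\end{IEEEproof}

\section{Bounding the Graph Entropy}

For $2\le m\le n\le N$, let $\bar H_{m,N}(n)$ be the maximum of $H(G'_n)$ over the permutation-invariant distributions of an $N$-node graph $G'_N$ with $G'_m\overset d=G_m$. This is a finite concave maximization whose only input is the pmf of $G_m$.

\begin{corollary}
Let $\K,r_0,m$ be as in Theorem~\ref{thm:main}. For every $n\ge m$,
\begin{equation}\label{eq:chain}
H(G_n)=\lim_{N\to\infty}\bar H_{m,N}(n)\le\cdots\le\bar H_{m,n+1}(n)\le\bar H_{m,n}(n)\le\frac{n(n-1)}{m(m-1)}H(G_m).
\end{equation}
\end{corollary}
\begin{IEEEproof}
The last inequality is~\cite[Prop.~2]{BC}, whose proof uses only permutation invariance. Deleting a node shows monotonicity in $N$. By a diagonal argument, along a subsequence all finite marginals of the maximizers converge to those of an exchangeable $G'$ with $G'_m\overset d=G_m$. The limit in~\eqref{eq:chain} is $H(G'_n)$, which equals $H(G_n)$ by Theorem~\ref{thm:main}.
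\end{IEEEproof}

The right end of~\eqref{eq:chain} is of order $n^2$, and the left end is at most $dn\log n+O(n)$ by counting sign patterns~\cite{MM,VCB}. Under the assumptions of the theorem, the whole gap can thus be closed without increasing $m$.

\section{Examples and Limitations}

For the disk of diameter $D$ studied in~\cite{BC}, Theorem~\ref{thm:main} applies when $0<r_0<D/2$. This covers all edge probabilities between $0$ and $1-3\sqrt3/(4\pi)\approx0.587$. For the unit cube it applies when $0<r_0<1/2$.

The theorem does not extend to all soft connection functions. For example, $1-r^2/D^2$ gives a graphon of finite rank that is not a step function, and such graphons are not finitely forcible~\cite[Sec.~7.1]{LS}. Some restriction on the boundary is also needed. Let $\mathcal X$ be the set of convex bodies that satisfy~\eqref{eq:norm} and have a $C^2$ boundary of positive curvature. Through radial functions, $\mathcal X$ is an open subset of $C^2(S^{d-1})$.

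\begin{proposition}
For all $\K$ in a dense $G_\delta$ subset of $\mathcal X$ and every $m$, there is a body $\K'\in\mathcal X$ whose RGG has the same distribution on $m$ nodes, but a different distribution on some larger number of nodes.
\end{proposition}
\begin{IEEEproof}
The map from the radial function $\rho$ to the pmf of $G_m$ is $C^1$. Indeed, the derivative of $|\K|^m\Pr(G_m=g)$ in the direction $\dot\rho$ is
\[
\sum_{i=1}^m\int_{S^{d-1}}\dot\rho(u)\,\rho(u)^{d-1}\,v_i(\rho(u)u,\K)\,du .
\]
Here $v_i(x,\K)$ is the volume of the placements of the other nodes that produce $g$ when node $i$ is at $x$, and it is continuous in $(x,\K)$.

The rank of the derivative is locally constant on a dense open set. There, each fibre is locally a submanifold of finite codimension, so it is not covered by countably many compact sets. The congruent copies of $\K$ in $\mathcal X$ form a countable union of compact sets. Hence the fibre contains a body $\K'$ not congruent to $\K$.

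If $\K$ and $\K'$ gave the same distributions for all $n$, the limiting argument in Lemma~\ref{lem:anchors} below, with realizations taken in the other body, would embed each isometrically in the other. They would then be congruent. Intersecting the dense open sets over $m$ completes the proof.
\end{IEEEproof}

\section{Conclusion}
We showed that the distribution of a hard RGG on a fixed finite number of nodes determines its distribution on any number of nodes, among all exchangeable models. The result holds for convex semialgebraic bodies in dimension $d\ge2$ and connection ranges below the inradius. It yields convergent entropy bounds and a finite criterion for a large graph to be nearly geometric. The smallest sufficient $m$, even for the disk, and the case of larger connection ranges are left open.

\appendices
\section{Approximate Rigidity}\label{app:rigid}

\begin{lemma}\label{lem:geom}
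(a) Every point of $\K$ is at distance one from an interior point. Every interior point is joined to $0$ by a finite chain of interior points with unit steps.
(b) For each $w\in\K$ there is $y\in\inte\K$ with $0<\|y-w\|<2$ and $\partial B_w\cap B_y\subset\inte\K$.
\end{lemma}
\begin{IEEEproof}
Write $w=te$ with $\|e\|=1$ and $t\ge0$. The points $se$ with $-1\le s<t$ are interior. If $t\le1$, then $\partial B_w$ meets $\partial B_0$, which gives (a). For (b) take $y=(t-1)e$; every $v\in\partial B_w\cap B_y$ has $\|v\|^2\le t^2-t+1\le1$. If $t>1$, step to $(t-1)e$ and repeat to get (a). For (b) take $y=(t-2+\eta)e$; the cap $\partial B_w\cap B_y$ shrinks to $(t-1)e$ as $\eta\downarrow0$.
\end{IEEEproof}

The next lemma is a local variant of the Beckman--Quarles theorem~\cite{BQ}.

\begin{lemma}\label{lem:BQ}
Let $\Gamma\subset\K\times\R^d$ be compact and project onto $\K$. Suppose that for all $(x,x'),(y,y')\in\Gamma$,
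\begin{equation}\label{eq:weak}
\|x-y\|<1\Rightarrow\|x'-y'\|\le1,\qquad\|x-y\|>1\Rightarrow\|x'-y'\|\ge1 .
\end{equation}
Then $\Gamma$ is the graph of an isometry.
\end{lemma}
\begin{IEEEproof}
Let $f(x)$ be the lexicographically least point of the fibre over $x$. Then $f$ is Borel, so the set $\mathcal C$ of interior points at which it is approximately continuous has full measure. If $x\in\K$, $y\in\mathcal C$ and $\|x-y\|=1$, then approaching $y$ from inside and from outside $B_x$ gives $\|f(x)-f(y)\|=1$. We first show that $f$ agrees a.e.\ with an isometry on some open set.

\emph{Case $d=2$.} Consider unit rhombi $y,\,y+e,\,y+e+e',\,y+e'$ close to a unit square centred at $0$. They lie in $B_0$, and both diagonals exceed one. For a.e.\ $y$ the image has unit sides and, by~\eqref{eq:weak}, distinct opposite vertices. Hence
\[
f(y+e+e')-f(y+e)-f(y+e')+f(y)=0 .
\]
A mollification $\tilde f$ satisfies the same identity. Differentiating in the angles of $e$ and $e'$ gives $D^2\tilde f(y+e+e')[e^\perp,e'^\perp]=0$. Varying $e,e'$ with $y+e+e'$ fixed gives $D^2\tilde f=0$. So $f$ is a.e.\ affine near each point of the circle $\|x\|=1/\sqrt2$, and by connectedness it is one affine map near that circle. This map preserves the lengths of the sides of all the squares, so it is an isometry.

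\emph{Case $d\ge3$.} Let $c_1,\ldots,c_{d-1}$ have mutual distances one. The points at distance one from all of them form a circle of radius $\rho=\sqrt{d/(2d-2)}<1$. A unit chord subtends the angle $\gamma=\arccos(1/d)<\pi/2$, and $\gamma/\pi$ is irrational because $2/d$ is not an algebraic integer. Let $(u_n)$ be an orbit of the rotation by $\gamma$.

Suppose the circle lies in $\K$ and all $c_i,u_n$ lie in $\mathcal C$. Then $f$ maps the circle into a congruent circle. The points $f(u_n)$ advance by $\pm\gamma$ and never step back, since $\|u_{n+2}-u_n\|>1$. So $f$ agrees on the dense orbit with an isometry $\iota$ between the circles. For any $v$ on the circle, \eqref{eq:weak} puts the open arc of half-angle $\gamma$ about $\iota(v)$ inside the closed one about $f(v)$. Thus $f(v)=\iota(v)$.

Any pair $(u,v)$ near $(\rho e_1,\rho e_2)$ lies on the circle of such a configuration inside $B(0,1)$, and the preceding paragraph applies to almost every small translate of it. By approximate continuity, $\|f(u)-f(v)\|=\|u-v\|$ for all such $u,v\in\mathcal C$. Therefore
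\[
\langle f(u)-f(u'),f(v)-f(v')\rangle=\langle u-u',v-v'\rangle .
\]
The right side has rank $d$, so the vectors $f(v)-f(v')$ span $\R^d$ and $f$ is affine on $\mathcal C$ near $\rho e_1$. Comparing quadratic terms in $u$ shows that it is an isometry there.

\emph{Extension.} Compose with an isometry so that $f=\mathrm{id}$ a.e.\ on an open set. Call an interior point \emph{fixed} if $f=\mathrm{id}$ a.e.\ near it. If $(x,x')\in\Gamma$ and $\partial B_x$ contains a fixed point, then~\eqref{eq:weak} shows that an open piece of $\partial B_x$ lies on $\partial B_{x'}$. Hence $x'=x$. In particular, interior points at distance one from a fixed point are fixed. By Lemma~\ref{lem:geom}(a), all interior points are fixed and $\Gamma$ is the diagonal.
\end{IEEEproof}

Given a tuple of \emph{anchors} $a=(a_1,\ldots,a_M)$, the \emph{pattern} $S(w)$ of a node $w$ is the set of $i$ such that $w$ is adjacent to $a_i$.

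\begin{lemma}\label{lem:anchors}
For every $\eta>0$ there are an $\eta$-dense tuple $a^0\in\K^M$, whose graph $G^0$ has positive probability, and points $\xi_S\in\K$, $S\subset\{1,\ldots,M\}$, with the following property. Every $a\in\K^M$ with graph $G^0$ can be moved by a symmetry of $\K$ so that $\|a_i-a_i^0\|\le\eta$ for all $i$ and $\|w-\xi_{S(w)}\|\le\eta$ for all $w\in\K$.
\end{lemma}
\begin{IEEEproof}
Take a dense sequence $(a_i^0)$ in $\inte\K$ with no two points at distance one. Each initial segment has a graph of positive probability. Choose any realizations $a^M\in\K^M$ of these graphs. Every Hausdorff limit point of the sets $\{(a^0_i,a^M_i):i\le M\}$ satisfies the hypotheses of Lemma~\ref{lem:BQ}. It is thus the graph of an isometry of $\K$ into $\K$, which is a symmetry. So, for any $\delta>0$ and all large $M$, the tuple $a^0$ is $\delta$-dense and every realization is within $\delta$ of $a^0$ after a symmetry.

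If $\delta\le\eta$ is small enough, two points that have the same pattern with respect to two tuples within $\delta$ of $a^0$ are at distance at most $\eta$. Otherwise, letting $\delta\to0$ produces limits $w\ne w'$. By Lemma~\ref{lem:geom}(a), some interior point lies strictly inside one of $B_w,B_{w'}$ and strictly outside the other, and an anchor near it separates the patterns. Let $\xi_S$ be any point that has pattern $S$ for some tuple within $\delta$ of $a^0$, or $0$ if there is none.
\end{IEEEproof}

\section{Coordinates from Intersection Volumes}\label{app:vol}

Let $\omega_j$ be the volume of the unit ball in $\R^j$, with $\omega_0=1$. For odd $d$, put $\theta=y$, $L_\theta=B_y$ and $\omega=\omega_{d-1}$. If $\|w-y\|<2$, then
\begin{equation}\label{eq:odd}
V(w,\theta):=|B_y|-|B_w\cap L_\theta|=2\omega\int_0^{\|w-y\|/2}(1-t^2)^{(d-1)/2}\,dt .
\end{equation}
For even $d=2k+2$, put $\theta=(y,z)$, $L_\theta=B_y\triangle B_z$, $\omega=\omega_{d-2}$ and $V(w,\theta)=|B_y\setminus B_z|-|B_w\cap L_\theta|$. The following formula extends~\eqref{eq:three}.

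\begin{lemma}\label{lem:vol}
Let $d=2k+2$. If the triangle $wyz$ is acute, with circumradius $R<1$, sides $\ell_i$ and opposite angles $\alpha_i$, then
\begin{align}
V&=2\omega\sum_{i=1}^3\int_0^{\ell_i^2/4}\!\!\int_0^{\cot\alpha_i}\bigl(1-s(1+t^2)\bigr)^k\,dt\,ds,\label{eq:even}\\
\frac{\partial V}{\partial(\ell_i^2)}&=\frac\omega2\int_0^{\cot\alpha_i}\bigl(1-\ell_i^2(1+t^2)/4\bigr)^k\,dt.\label{eq:deriv}
\end{align}
\end{lemma}
\begin{IEEEproof}
Let $V_2$ be the sum of the three pairwise intersection volumes and $V_3$ the triple one, so that $V=\omega_d-V_2+2V_3$. Choose a vertex and an incident side $\ell_i$. Take plane coordinates with the vertex at the origin and the circumcentre at $(a,ac)$, where $a=\ell_i/2$ and $c=\cot\alpha_i$. Up to null sets,
\[
\{0\le Y\le cX,\ X\le a\}\sqcup\{X\ge a,\ Y\ge0\}=\{0\le Y\le cX\}\sqcup\{X\ge a,\ Y\ge cX\}.
\]
Multiply each of these four sets by $\R^{d-2}$, intersect with the ball about the vertex, and sum the volumes over the six choices.

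The first sets give half the right side of~\eqref{eq:even}, by the substitution $Y=tX$, $s=X^2$. Each second set gives a quarter of a lens, for a total of $V_2/2$. The third sets have total angle $\pi$ and give $\omega_d/2$. The two fourth sets belonging to a vertex make up the region where that vertex is the farthest of the three, so the fourth sets give $V_3$. This proves~\eqref{eq:even}. On differentiating it, the changes of the angles contribute $-2\omega\int_0^{R^2}(1-s)^kds\,\sum_i d\alpha_i=0$, which leaves~\eqref{eq:deriv}.
\end{IEEEproof}

Each $\cot\alpha_i$ is a polynomial divided by the area $\Delta$ of the triangle, and $\Delta^2$ is a polynomial. Each term of~\eqref{eq:even} is odd in $\cot\alpha_i$, and~\eqref{eq:odd} is odd in $\|w-y\|$. So in both parities
\[
F(w,\theta):=(V/\omega)^2
\]
extends to a rational function with rational coefficients. It is invariant under simultaneous isometries of all its points. Write $F=F_1/F_2$ with translation-invariant polynomials over $\mathbb Q$, where $F_2$ is $1$ or a power of $\Delta^2$.

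\begin{lemma}\label{lem:alg}
If the real coordinates of $\theta_1,\theta_2,\ldots$ are algebraically independent over $\mathbb Q$, then each coordinate of $w$ is a real polynomial in finitely many of the functions $f_n=F(w,\theta_n)$.
\end{lemma}
\begin{IEEEproof}
No nonzero polynomial over a field containing $\R$ vanishes at all $\theta_n$. Indeed, the determinant of $J$ distinct monomials evaluated at $J$ of the points is a nonzero integer polynomial in their coordinates. Let $\mathcal A=\R[f_1,f_2,\ldots]\subset\R(w)$ and $\mathcal B=\mathcal A[w_1,\ldots,w_d]$.

\emph{Step 1: $\mathcal B$ is a finite $\mathcal A$-module.} The integral closure of $\mathcal A$ in $\R(w)$ is the intersection of the valuation rings containing it~\cite[Cor.~5.22]{AM}. So let $|\cdot|$ be a valuation of $\R(w)$, written multiplicatively and trivial on $\R$, with $\max_i|w_i|=|w_j|>1$. We must find $n$ with $|f_n|>1$. Extend the valuation to $\R(w,\theta)$ by giving a polynomial in $\theta$ the largest value of its coefficients. For some $n$ the normalized reductions of $F_1$ and $F_2$ are both nonzero at $\theta_n$, and then $|f_n|=|F|$. It therefore suffices to show $|F|>1$.

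For odd $d$, $F$ is a nonconstant real polynomial in $\|w-y\|^2$, which has value at least $|w_j|$. Hence $|F|>1$.

For even $d$, extend the valuation further to $\R(w,\theta,\Delta)$. Put $u=z-y$ and $\beta=\|w-z\|^2$, so that $|\beta|>1$. Let $c$ be the cotangent of the angle at $y$, and let $\bar w\ne0$ be the residue of $w/w_j$. The residue of $c^2$ is
\[
\frac{\langle\bar w,u\rangle^2}{\langle\bar w,\bar w\rangle\langle u,u\rangle-\langle\bar w,u\rangle^2}.
\]
This equals $-1$ if $\langle\bar w,\bar w\rangle=0$. Otherwise it is a nonconstant function of $u$, hence transcendental over $\R$. The polynomial $h(x)=\int_0^x(1+t^2)^kdt$ does not vanish at $\pm\sqrt{-1}$, because $\int_0^1(1-t^2)^kdt>0$. So $|c|=|h(c)|=1$ in both cases.

Take $l\ne j$ and the derivation $\mathcal D=u_l\partial_{z_j}-u_j\partial_{z_l}$, which rotates $z$ about $y$. It annihilates $\|w-y\|^2$ and $\|u\|^2$, and $|\mathcal D\beta|=|w_j|$. By~\eqref{eq:deriv},
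\[
\mathcal DV=\frac\omega2\,\mathcal D\beta\int_0^c\bigl(1-\beta(1+t^2)/4\bigr)^kdt .
\]
The integral is a polynomial in $\beta$ whose coefficients have value at most one, with leading coefficient $(-1/4)^kh(c)$. Thus $|\mathcal DV|=|w_j||\beta|^k>1$. Since $\mathcal D$ does not increase the value of a polynomial in $\theta$, we have $|\mathcal DV/V|=|\mathcal DF/F|\le1$. So $|V|>1$ and $|F|>1$.

\emph{Step 2: $\mathcal B=\mathcal A$.} Let $\mathfrak m$ be a maximal ideal of $\mathcal A$ and $\kappa$ an algebraic closure of $\mathcal A/\mathfrak m$. The finite-dimensional $\kappa$-algebra $\mathcal B\otimes_{\mathcal A}\kappa$ is generated by the coordinates of $w$. Suppose its dimension exceeds one. Then it has two distinct homomorphisms to $\kappa$, or a surjection onto $\kappa[\tau]/(\tau^2)$. Accordingly, $w$ has two images $w'\in\kappa^d$ and $w''$, where $w''=w'+v$ or $w''=w'+\tau v$ with $0\ne v\in\kappa^d$.

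The relations $F_1(w,\theta_n)=f_nF_2(w,\theta_n)$ give
\[
F_1(w',\theta)F_2(w'',\theta)=F_1(w'',\theta)F_2(w',\theta)
\]
for every $\theta=\theta_n$, hence identically in $\theta$. By translation invariance, $F$ either has period $v$ in $w$ or has zero derivative along $v$. For a rational function in characteristic zero, the first implies the second. So the derivatives $\partial F/\partial w_i$ are linearly dependent over $\kappa$, hence over $\R$. By rotation invariance they all vanish, which contradicts Step~1. Thus $\mathcal B=\mathcal A+\mathfrak m\mathcal B$ for every $\mathfrak m$, and Nakayama's lemma gives $\mathcal B=\mathcal A$.
\end{IEEEproof}

\begin{lemma}\label{lem:chart}
Every $w_0\in\K$ has a ball $O$ about it, parameters $\theta_1,\ldots,\theta_n$ made of interior points of $\K$, and a constant $C$ with the following property. For all $\theta_1',\ldots,\theta_n'$ close enough to these parameters, there is a polynomial map $\Psi:\R^n\to\R^d$, with degree and coefficients bounded by $C$, such that
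\[
w=\Psi\bigl(\lambda(B_w\cap L_{\theta'_1}),\ldots,\lambda(B_w\cap L_{\theta'_n})\bigr),\qquad w\in O .
\]
\end{lemma}
\begin{IEEEproof}
Take $y$ from Lemma~\ref{lem:geom}(b). For even $d$, take $z\ne y$ close to $y$ and equally far from $w_0$; the triangle $w_0yz$ is then acute with circumradius below one. There are a ball $O$ and an open set $\Theta$ such that, on $O\times\Theta$, formula~\eqref{eq:odd} or~\eqref{eq:even} holds and $\partial B_w\cap L_\theta\subset\K$. No point of $L_\theta\setminus\K$ is crossed by $\partial B_w$ as $w$ moves in $O$. Therefore
\[
V(w,\theta)=c(\theta)-|\K|\,\lambda(B_w\cap L_\theta),
\]
with $c$ bounded.

Choose algebraically independent $\theta_n\in\Theta$ and apply Lemma~\ref{lem:alg}. After clearing denominators, its conclusion is a solvable linear system for the coefficients of the polynomials, with entries in $\mathbb Q[\theta_1,\ldots,\theta_n]$. The system has a solution in $\mathbb Q(\theta_1,\ldots,\theta_n)$. By algebraic independence, the same rational expressions solve it at all nearby parameters, where they are bounded.
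\end{IEEEproof}

\section{Proof of Proposition~\ref{prop:coord}}\label{app:transfer}

\begin{lemma}\label{lem:transfer}
Let $\nu$ be a nonzero finite measure on $[0,1]^N$ that is carried by a semialgebraic set $\Sigma$. There is a $k$ such that $\nu'(\Sigma)>0$ for every finite measure $\nu'$ on $[0,1]^N$ with the same moments as $\nu$ up to degree $k$.
\end{lemma}
\begin{IEEEproof}
Membership of $\Sigma$ is decided by the signs of some polynomials $q_1,\ldots,q_l$. Choose $t\in\operatorname{supp}\nu$ for which $J=\{i:q_i(t)\ne0\}$ is maximal, and put $q=\prod_{i\in J}q_i$. For $i\notin J$, the product $qq_i$ vanishes on $\operatorname{supp}\nu$. So $\int(qq_i)^2d\nu'=0$ if $k$ is large.

Let $A$ be a ball about $t$ on which the $q_i$, $i\in J$, keep their signs. For both measures, almost every point of $A$ has the sign vector of $t$. Since $\nu(A)>0$, points with this sign vector belong to $\Sigma$. By the Weierstrass theorem, some polynomial is nonpositive on $[0,1]^N\setminus A$ and has positive $\nu$-integral. Hence $\nu'(A)>0$ for large $k$.
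\end{IEEEproof}

Let $U$ have the same $m$-node distribution as $W$. All requirements on $m$ below are independent of $U$.

\emph{Step 1: $U$ is $\{0,1\}$-valued.} This observation is from~\cite{LS2}. Balls cannot cut out all subsets of $s=d+2$ points~\cite{Dudley}. So a certain pattern of edges and non-edges between $s$ nodes and $2^s$ further nodes has probability zero. By Jensen's inequality, applied twice, its probability under $U$ is at least $(\iint\min(U,1-U))^{s2^s}$. Thus $U\in\{0,1\}$ a.e.

\emph{Step 2: candidate markings.} Cover $\K$ by finitely many of the balls in Lemma~\ref{lem:chart}, called charts, with a common constant $C$. Take a small $\eta\le\eps/4$ and apply Lemma~\ref{lem:anchors}. For each $S$, choose a chart containing the closed $\eta$-ball about $\xi_S$. Replace each point in the parameters of that chart by the index of an anchor $a_i^0$ within $\eta$ of it.

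Let $a\in\Omega^M$ induce $G^0$ under $U$, and put $\xi(x)=\xi_{S(x)}$. Each set $L_\theta$ of a chart now has a counterpart $L\subset\Omega$, namely the neighbourhood of an anchor or the symmetric difference of two such neighbourhoods. Let $\phi_S(x)$ be the vector of the numbers $\int_LU(x,v)\,dP(v)$ for the chart of $S$. Given polynomial maps $\Psi_S$ with degrees and coefficients bounded by $C$, define
\[
\Phi(x)=\Psi_{S(x)}\bigl(\phi_{S(x)}(x)\bigr).
\]

For a.e.\ such $a$ and a.e.\ $x,v$,
\begin{equation}\label{eq:rough}
U(x,v)=W(\xi x,\xi v)\quad\text{whenever}\quad\bigl|\|\xi x-\xi v\|-1\bigr|>2\eta .
\end{equation}
Indeed, a violation is an event on $M+2$ nodes that is impossible in the true model. So, for a.e.\ $x$ with pattern $S$, the vector $\phi_S(x)$ lies in the box $I_S$ whose sides are
\[
\bigl[\,P(v\in L:\|\xi v-\xi_S\|<1-2\eta),\ \ P(v\in L:\|\xi v-\xi_S\|\le1+2\eta)\,\bigr].
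\]

\emph{Step 3: transfer from the true model.} Consider the following statement about $a$.
\begin{quote}
$(\dagger)$ There are maps $\Psi_S$ as above for which the given tests vanish, and $\|\Psi_S(t)-\xi_S\|\le\eps/4$ for all $t\in I_S$ and all patterns $S$ of positive probability.
\end{quote}
A \emph{rooted density} is an integral, over nodes other than the anchors, of a product of values of $U$. Since $U^2=U$, the tests, the pattern probabilities and the endpoints of the boxes are polynomials in the coefficients of the $\Psi_S$ and in a finite vector $\mathbf t(a)\in[0,1]^N$ of rooted densities. These polynomials do not depend on $U$. By the Tarski--Seidenberg theorem~\cite{BCR}, $(\dagger)$ is equivalent to $\mathbf t(a)\in\Sigma$ for a fixed semialgebraic set $\Sigma$.

If $\eta$ is small enough, $(\dagger)$ holds in the true model for every $a$ that induces $G^0$. To see this, apply the symmetry from Lemma~\ref{lem:anchors}, which does not change $\mathbf t(a)$. Lemma~\ref{lem:chart} then provides maps $\Psi_S$ with $\Phi=\mathrm{id}$. As $\|\xi-\mathrm{id}\|\le\eta$, the valid tests vanish. The boxes have sides of length $O(\eta)$, and the $\Psi_S$ have Lipschitz constants on the unit cube that are independent of $\eta$. Hence $\|\Psi_S(t)-\xi_S\|=O(\eta)$ on $I_S$ for each pattern $S$ that occurs.

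Each moment of $\mathbf t(a)$, integrated over the tuples that induce $G^0$, is a linear combination of subgraph probabilities. By Lemma~\ref{lem:transfer}, for large $m$ the statement $(\dagger)$ holds under $U$ for a set of tuples of positive measure. Choose one that also satisfies~\eqref{eq:rough}. Its marking annihilates the tests and has $\|\Phi-\xi\|\le\eps/4$ a.e. By~\eqref{eq:rough}, it is $\eps$-accurate. \hfill\IEEEQED

\section{Proof of Proposition~\ref{prop:exact}}\label{app:exact}

Call a property \emph{forced} if, for some $\eps>0$ and some finite list of valid tests, it holds for all $\eps$-accurate markings on which those tests vanish. Finitely many forced properties are forced together, and $\eps$ may always be decreased. We may leave some nodes of a test unintegrated, calling them \emph{roots}, and restrict them by conditions on $\xi$. If the resulting expression vanishes in the true model, then its vanishing for a.e.\ choice of roots is forced, by squaring and integrating.

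Put $\mu=\Phi_*P$ and $\mu_w=\Phi_*(U(w,\cdot)P)$. Let $p_x(v)=1-\|v-x\|^2$, and for a node $w$ abbreviate $p_{\Phi w}$ to $p_w$. Any finitely many moments of $\mu$ are forced to equal those of $\lambda$. Since $\mu$ lives in a fixed compact set, the Weierstrass theorem shows that $\mu(A)>0$ is forced for any given open set $A$ that meets $\K$.

Call a ball $A$ \emph{good} if it is forced that $\mu$ has a positive constant density on $A$, and that $U(w,x)=W(\Phi w,\Phi x)$ for a.e.\ $(w,x)$ with $\Phi x\in A$. A point is good if it is the centre of a good ball. Derivatives of measures are taken in the sense of distributions.

\emph{Step 1: a criterion.} Let $q\in\K$ and $\rho<1/2$, and suppose that
\begin{equation}\label{eq:pde}
\nabla\mu=0,\qquad p_w\nabla\mu_w=0\ \text{ for a.e. }w
\end{equation}
is forced on $B(q,\rho)$. Then $B(q,\rho/2)$ is good. Indeed, the density of $\mu$ is a positive constant, and $d\mu_w/d\mu$ is locally constant off the sphere $\partial B_{\Phi w}$. By accuracy, $d\mu_w/d\mu$ equals the indicator of $B_{\Phi w}$ at distance more than $\eps$ from this sphere. If $\eps<\rho/4$, moving radially away from the sphere shows that it equals this indicator a.e.\ on $B(q,\rho/2)$. It is the conditional mean of $U(w,\cdot)$ given $\Phi$, so the claim follows.

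\emph{Step 2: a non-smooth kernel.} Let $\Pi(u)=\|u\|^2(1-\|u\|^2/4)^{d+1}$. Fix a small $\rho<1/8$ with $B(0,1+3\rho)\subset\K$. For roots with $\|\xi x\|,\|\xi y\|<2\rho$, put $\ell=\|\Phi x-\Phi y\|$ and
\[
s(x,y)=\int U(x,v)\bigl(1-U(y,v)\bigr)\Bigl[\frac4{d+2}-\ell^2-p_x(\Phi v)-p_y(\Phi v)\Bigr]dP(v).
\]
We claim that
\begin{equation}\label{eq:sqrt}
s(x,y)=c\sqrt{\Pi(\Phi x-\Phi y)},\qquad c=\frac{4\omega_{d-1}}{(d+2)|\K|},
\end{equation}
is forced for a.e.\ such pair.

In the true model, let $t$ be the component of $v-x$ in the direction of $y-x$, and let $a=\ell/2$. The bracket equals $4/(d+2)-2p_x(v)-4at$ and is symmetric in the bisector $t=a$. So its integral over $B_x\setminus B_y$ equals its integral over $B_x$ against $\operatorname{sgn}(a-t)$. Its integral over the slice of $B_x$ at level $t$ is $\omega_{d-1}Q'(t)$, where
\[
Q(t)=\frac4{d+1}\Bigl(a-\frac t{d+2}\Bigr)(1-t^2)^{(d+1)/2}.
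\]
The total is $2\omega_{d-1}Q(a)$, which gives~\eqref{eq:sqrt} in the true model.

Consequently the polynomial identity $s^2=c^2\Pi$ is forced. Also, $U(y,v)=0$ implies $\|\Phi v-\Phi y\|\ge1-\eps$, so that $p_y(\Phi v)\le2\eps$ and $p_x(\Phi v)\le2(\eps+\ell)$. For small $\rho$ and $\eps$ the bracket is then positive. Hence $s\ge0$, and the claim follows.

\emph{Step 3: a uniqueness statement.} Let $\psi=\Pi^{5/2}$ on $B(0,1)$. There is a $k$ with the following property. If a real distribution $T$ of order at most one is supported in $B(0,1/8)$, annihilates the polynomials of degree at most $k$, and satisfies $(T\otimes T)(\psi(x-y))=0$, then $T=0$.

To prove this, multiply $\psi$ by a smooth radial cutoff supported in $B(0,1)$ and equal to one on $B(0,1/2)$. The result is $\|u\|^5$ times a smooth compactly supported function equal to one at $0$. Its Fourier transform therefore satisfies $\hat\psi(\zeta)\sim-c'\|\zeta\|^{-d-5}$ at infinity, with $c'>0$. Since $\hat T(\zeta)=O(1+\|\zeta\|)$, the distribution $T$ lies in the Sobolev space $H^{-\sigma}$, $\sigma=(d+5)/2$, and $\int\hat\psi|\hat T|^2=0$. Hence
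\[
\|T\|_{H^{-\sigma}}\le C\sup_{\|\zeta\|\le Z}|\hat T(\zeta)|
\]
for constants $C,Z$ independent of $T$.

Let $R_{k,\zeta}$ be the Taylor remainder of order $k$ of $e^{-i\langle\zeta,x\rangle}$, multiplied by the same cutoff. Then $|\hat T(\zeta)|\le\|T\|_{H^{-\sigma}}\|R_{k,\zeta}\|_{H^\sigma}$. The last norm tends to zero as $k\to\infty$, uniformly for $\|\zeta\|\le Z$. Once it is below $1/(2C)$, we get $T=0$.

\emph{Step 4: the origin is good.} This step borrows the idea of a kernel Stein discrepancy~\cite{LLJ,CSG}. Take $0<\tau<\rho^2/3$ and $\eps<\tau/8$. Consider roots $z_\pm$ with $\|\xi z_\pm\mp(1-\tau)e_1\|<\tau/4$; it is forced that such roots have positive measure. By accuracy, almost all their common neighbours $v$ satisfy $\|\Phi v\|^2\le3\tau<\rho^2$, and a.e.\ $v$ with $\|\Phi v\|<\tau/4$ is a common neighbour. For a further root $w$ and $1\le i\le d$, put
\[
\nu=\Phi_*\bigl(U(z_+,\cdot)U(z_-,\cdot)U(w,\cdot)P\bigr),\qquad g=p_{z_+}p_{z_-}p_w,\qquad T=g\,\partial_i\nu .
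\]
In the true model, $\nu$ has constant density on an intersection of three balls, and $g$ vanishes on the boundary of that intersection. So $T=0$ there.

For a polynomial $f$, the number $T(f)=-\int\partial_i(gf)\,d\nu$ is a rooted test. So is
\[
(T\otimes T)(\psi(x-y))=\iint\partial_{x_i}\partial_{y_i}\bigl[g(x)g(y)\psi(x-y)\bigr]\,d\nu(x)\,d\nu(y),
\]
because its integrand is a polynomial times $\sqrt{\Pi(x-y)}$, which~\eqref{eq:sqrt} allows us to replace by $s/c$. By Step~3, $T=0$ is forced for a.e.\ choice of roots. On $B(0,\tau/4)$ we have $\nu=\mu_w$ and $p_{z_\pm}>0$, so $p_w\nabla\mu_w=0$ there. Omitting the root $w$ gives $\nabla\mu=0$. By Step~1, the origin is good.

\emph{Step 5: propagation.} Let $q\in\K$ be at distance one from the centre of a good ball $A$. Put $b_q=1$ if $q$ is interior, and $b_q=b$ otherwise. We show that
\begin{equation}\label{eq:pdeb}
b_q\nabla\mu=0,\qquad b_q\,p_w\nabla\mu_w=0\ \text{ for a.e. }w
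\end{equation}
is forced on a neighbourhood of $q$.

Choose $z_1,\ldots,z_d\in A\cap\partial B_q$ with the vectors $q-z_i$ linearly independent. Choose a new $\rho>0$ such that $q$ is the only common point of the spheres $\partial B_{z_i}$ in the closure of $B(q,3\rho)$. If $q$ is interior, we also require this ball to lie in $\K$. By compactness there is a $\tau\in(0,\rho)$ such that $B(z_i,3\tau)\subset A$ and, for all $y_i,y_i'\in B(z_i,3\tau)$, the set $\bigcap_i(B_{y_i}\setminus\inte B_{y_i'})$ meets $B(q,3\rho)$ only inside $B(q,\rho)$. Then
\[
\beta_{y,y'}=\mathbf 1_{B(q,2\rho)}\prod_{i=1}^d(p_{y_i})_+^2\,(p_{y_i'})_-^2
\]
is a $C^1$ function that depends continuously on the centres in the $C^1$ norm.

Take $\eps<\tau$. For roots $w,y_i,y_i'$ with $\xi y_i,\xi y_i'\in B(z_i,2\tau)$, consider
\[
\int\mathbf 1[\|\xi v-q\|<2\rho]\,U(w,v)\prod_iU(y_i,v)\bigl(1-U(y_i',v)\bigr)\ \nabla\Bigl[b_q\,p_w\prod_ip_{y_i}^2p_{y_i'}^2\Bigr](\Phi v)\,dP(v).
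\]
In the true model this is a multiple of the integral of the gradient of $\mathbf 1_\K b_q(p_w)_+\beta_{y,y'}$. That function is Lipschitz and compactly supported, so the integral is zero. Its vanishing is therefore forced.

Since $A$ is good, adjacency to $y_i$ and $y_i'$ is given exactly by the coordinates, and the identity becomes
\[
\int\nabla\bigl(b_q\,p_w\,\beta_{\Phi y,\Phi y'}\bigr)\,d\mu_w=0 .
\]
As $\mu$ has positive density on $A$, for a.e.\ $w$ this holds for Lebesgue-almost all centres in the balls $B(z_i,\tau)$. By continuity it holds for all of them.

Let $e$ satisfy $\langle q-z_i,e\rangle=1$ for all $i$. For small $\delta>0$, let $\beta_\delta$ be the function with centres $z_i$ and $z_i-\delta e$. It is nonnegative, it is positive at $q-\delta e/2$, and its support shrinks to $q$ as $\delta\to0$. Translating all centres by $t$, with $\|t\|<\tau/2$, shows that $b_qp_w\nabla\mu_w$ annihilates $\beta_\delta(\cdot-t)$. After normalization these functions form an approximate identity, so $b_qp_w\nabla\mu_w=0$ on $B(q,\tau/2)$. Omitting $w$ gives the other half of~\eqref{eq:pdeb}.

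\emph{Step 6: conclusion.} By Steps 1, 4 and 5 and Lemma~\ref{lem:geom}(a), every interior point is good, and $b\nabla\mu=0$ is forced near every point of $\K$. Finitely many of these neighbourhoods cover $\K$, and for small $\eps$ they cover the support of $\mu$. So $b\nabla\mu=0$ is forced on $\R^d$.

The set $\{b\ne0\}$ has finitely many components~\cite{BCR}. Both $\mu$ and $\lambda$ have constant density on each, and that density is zero on the unbounded ones. Thus $b(\mu-\lambda)$ lies in a fixed finite-dimensional space of compactly supported measures. Finitely many moments separate the elements of this space, so $b\mu=b\lambda$ is forced. Since $\lambda\{b\ne0\}=1$ and $\mu$ is a probability measure, $\mu=\lambda$.

Finally, the identity
\[
\iint U(x,y)\,p_x(\Phi y)\,dP(x)\,dP(y)=\iint(p_u(v))_+\,d\lambda(u)\,d\lambda(v)
\]
is forced. The integrand on the left is at most $(p_x(\Phi y))_+$, and the integral of that upper bound equals the right side because $\mu=\lambda$. Equality therefore holds almost everywhere. Pairs at distance exactly one form a null set, so $U(x,y)=W(\Phi x,\Phi y)$ a.e. \hfill\IEEEQED

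\end{document}
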